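# Context-Aware Probabilistic Maximum Coverage Bandits: A Short Proof of the Variance-Adaptive Regret Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a context-aware probabilistic maximum coverage (C-PMC) bandit, a learner repeatedly selects nodes to cover a target set $\mathcal V$, and the unknown probabilities are linear in $d$-dimensional features. Liu et al. (INFOCOM 2024) showed that their algorithm VAC²UCB has regret $\tilde O(d\sqrt{|\mathcal V|T})$. We give a short, self-contained proof of this theorem for the same algorithm. One scalar supermartingale replaces Freedman's inequality and the covering argument. One telescoping identity replaces the sensitivity analysis of rewards and observation probabilities. The proof gives explicit constants and reduces the lower-order term to $\tilde O(d|\mathcal V|)$, with no dependence on the smallest observation probability.**

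## I. Introduction

Probabilistic maximum coverage (PMC) asks for at most $K$ nodes on one side of a bipartite graph that cover as much weight as possible on the other side, when each edge works only with some probability. In content delivery, for example, the selected nodes are servers, the targets are users, and an edge works if the content arrives in time. When the probabilities must be learned from repeated play, the problem is a PMC bandit [2], [3].

Liu, Zuo, Wang, Wang, Xu and Lui [1] study the contextual version, C-PMC. Their algorithm VAC²UCB runs ridge regression, weighting each observation by the inverse of an optimistic variance. Their main theorem bounds its regret by $\tilde O(d\sqrt{|\mathcal V|T})$.

Their proof has two demanding parts. The confidence ellipsoid comes from a variant of Freedman's inequality [5], a union bound over a grid in $\mathbb R^d$, and the solution of an implicit inequality. The reward is then expanded, using a sensitivity lemma from [3], around the vector of means that attains the optimistic variances. That vector has the wrong observation probabilities, and correcting them takes a second sensitivity bound. This paper replaces both parts with direct calculations.

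### A. Our Contributions

**(1) Concentration:** Let $Q$ be the squared estimation error in the norm of the Gram matrix $\boldsymbol G$. We show that $\exp(Q/12)/\det\boldsymbol G$ is a supermartingale until the confidence ellipsoid first fails. Markov's inequality then covers all rounds at once, with no grid, mixture, union bound or imported tail inequality.

**(2) Reward Sensitivity:** We telescope directly between the true and optimistic means. The true observation probabilities appear immediately, so no intermediate vector or correction is needed.

**(3) Regret Bound:** We recover the theorem of [1], including with its original confidence radius. The additive term $O(d^2|\mathcal V|\sqrt{K/p_{\min}}\log^2T)$ in its proof, where $p_{\min}$ is the smallest positive observation probability, becomes $\tilde O(d|\mathcal V|)$.

### B. Related Works

The closest analyses are [1] and its predecessor for general triggered arms [4]. Both build on the optimistic variance of Lattimore, Crammer and Szepesvári [5]. Our Lemmas 1 and 2 are streamlined forms of Lemmas 2, 6 and 7 of [1], and we reprove them. Vial et al. [6] bound a Bernoulli variance by an optimistic mean, as we do.

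The order of our telescoping sum is that of Wang and Chen [7], and Liu et al. [8] combine such sums with Cauchy–Schwarz. Replacing observation probabilities by indicators is the triggering probability equivalence of [4]. The batch determinant argument goes back to Qin et al. [9], and Takemura et al. [10] treat rounds of large uncertainty separately.

Tracking $Q$ through rank-one updates is due to Dani, Hayes and Kakade [11]. Zhou et al. [12], [13] combine that recursion with Freedman's inequality to obtain general Bernstein bounds, whose radius has an extra logarithmic factor. The shape of our potential is suggested by the method of mixtures for sub-Gaussian noise [14], [15]. Other variance-sensitive self-normalized bounds include those of Faury et al. [16] and Janz [17]. For sub-Gaussian noise, Chen et al. [18] derive concentration from online regression and a scalar supermartingale. We invoke none of these results. What we add is a short direct check that the potential works for the weights of VAC²UCB.

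## II. System Model

We use the model of [1]. Write $\|\boldsymbol x\|_{\boldsymbol A}^2=\boldsymbol x^\top\boldsymbol A\boldsymbol x$, and write $\preceq$ for the positive semidefinite order.

Let $(\mathcal U,\mathcal V,\mathcal E)$ be a bipartite graph, and let $\mathcal S$ be a family of subsets of $\mathcal U$ of size at most $K$. The set of arms $[m]$ is either $\mathcal E\cup\mathcal V$ or $\mathcal E$. In the second case the target weights $\mu_{t,v}\in[0,1]$ are known.

An unknown parameter $\boldsymbol\theta^*\in\mathbb R^d$ satisfies $\|\boldsymbol\theta^*\|_2\le1$. In round $t$ the learner sees features $\boldsymbol\phi_t(i)$ with $\|\boldsymbol\phi_t(i)\|_2\le1$, which may depend on the past, and picks $S_t\in\mathcal S$. Let $\mathcal F_t$ contain everything seen so far, including $S_t$. Given $\mathcal F_t$, the outcomes $X_{t,i}$ are independent Bernoulli variables with means $\mu_{t,i}=\langle\boldsymbol\theta^*,\boldsymbol\phi_t(i)\rangle$. The expected reward is $r(S_t;\boldsymbol\mu_t)$, where

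$$
r(S;\boldsymbol\mu)=\sum_{v\in\mathcal V}\mu_v\Big(1-\prod_{u\in S:\,(u,v)\in\mathcal E}(1-\mu_{(u,v)})\Big).
$$

This function lies in $[0,|\mathcal V|]$ and is nondecreasing in $\boldsymbol\mu\in[0,1]^m$. An oracle maximizes $r(\cdot\,;\boldsymbol\mu)$ within a factor $\alpha\in(0,1]$. With $S_t^*$ an optimal action for $\boldsymbol\mu_t$, the regret is

$$
\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(\alpha\, r(S_t^*;\boldsymbol\mu_t)-r(S_t;\boldsymbol\mu_t)\big).
$$

The learner observes the outcomes in a random set $\tau_t$ of at most $n$ arms, where $n\ge1$. Let $p_{t,i}=\Pr[i\in\tau_t\mid\mathcal F_t]$. The feedback must be restricted in some way, since nothing is learned if $\tau_t$ is always empty. The proof in [1] treats semi-bandit and probabilistic feedback (see its Lemma 3). We allow any feedback with the following two properties, which Section V verifies for both.

**(F1)** Arms are revealed one at a time. Whether another arm is revealed, and which one, is determined by $\mathcal F_t$ and the outcomes already revealed. Hence each revealed $X_{t,i}$ is Bernoulli$(\mu_{t,i})$ given everything before it.

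**(F2)** For each target $v$, the edges from $S_t$ to $v$ can be labeled $1,\dots,k$ so that $p_{t,j}\ge\prod_{l<j}(1-\mu_{t,l})$. If $v$ is an arm, then $p_{t,v}$ is at least the probability that $v$ is covered.

## III. Algorithm Design

We recall VAC²UCB from [1]. It takes a regularizer $\gamma>0$ and a radius $\beta$, and starts from $\boldsymbol G_1=\gamma\boldsymbol I$ and $\boldsymbol b_1=\boldsymbol 0$.

**Algorithm 1 (VAC²UCB).** In each round $t=1,\dots,T$:

1. Set $\hat{\boldsymbol\theta}_t=\boldsymbol G_t^{-1}\boldsymbol b_t$ and $\rho_{t,i}=\beta\|\boldsymbol\phi_t(i)\|_{\boldsymbol G_t^{-1}}$.
2. Let $\bar\mu_{t,i}$ and $\underline\mu_{t,i}$ be $\langle\boldsymbol\phi_t(i),\hat{\boldsymbol\theta}_t\rangle\pm2\rho_{t,i}$, clipped to $[0,1]$.
3. Set $\bar V_{t,i}=\max\{x(1-x):\underline\mu_{t,i}\le x\le\bar\mu_{t,i}\}$.
4. Play the oracle's action $S_t$ for $\bar{\boldsymbol\mu}_t$, and update

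$$
\boldsymbol G_{t+1}=\boldsymbol G_t+\sum_{i\in\tau_t}\frac{\boldsymbol\phi_t(i)\boldsymbol\phi_t(i)^\top}{\bar V_{t,i}},\qquad
\boldsymbol b_{t+1}=\boldsymbol b_t+\sum_{i\in\tau_t}\frac{\boldsymbol\phi_t(i)X_{t,i}}{\bar V_{t,i}}.
$$

Known weights are used as they are, so $\bar\mu_{t,v}=\mu_{t,v}$ in that case. Observations with $\bar V_{t,i}=0$ are skipped.

## IV. Theoretical Analysis

### A. Main Result

**Theorem 1.** *Consider a C-PMC instance satisfying (F1) and (F2). Let $\gamma>0$, $\delta\in(0,1)$ and $L=2d\log(1+2nT/\sqrt\gamma)$. If $\beta\ge1$ and*

$$
\beta^2\ge\gamma+12\big(L+\log(1/\delta)\big),\tag{1}
$$

*then VAC²UCB satisfies*

$$
\mathrm{Reg}(T)\le6\beta\sqrt{|\mathcal V|TL}+4|\mathcal V|L+2\delta|\mathcal V|T.\tag{2}
$$

*In particular, for $T\ge2$, taking $\gamma=1$, $\delta=1/T$ and equality in (1) gives*

$$
\mathrm{Reg}(T)=O\Big(\big(d\sqrt{|\mathcal V|T}+d|\mathcal V|\big)\log(nT)\Big),
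$$

*which is $\tilde O(d\sqrt{|\mathcal V|T})$ for $T\ge|\mathcal V|$.*

**Discussions.** The theorem covers the radius chosen in [1], namely

$$
\beta_0=1+\sqrt\gamma+4\sqrt{\log\Big(\frac{6TN}{\delta}\log\frac{3TN}{\delta}\Big)},\qquad N=(4d^2K^4T^4)^d.
$$

Indeed, $\beta_0^2\ge\gamma+16\log(N/\delta)$. Suppose $T\ge\max\{3,\,n/(2K\sqrt\gamma)\}$. Then $1+2nT/\sqrt\gamma\le5KT^2$ and $(5KT^2)^3\le(4K^4T^4)^2$. Hence $12L\le16\log N$, and (1) holds.

The feedback models of [1] have $n\le2K|\mathcal V|$. So for $1\le\gamma\le d$, $\delta=1/T$ and $T\ge\max\{3,|\mathcal V|\}$, the radius $\beta_0$ gives regret $O(d\sqrt{|\mathcal V|T}\log(dKT))$. Any other fixed $\gamma$ gives the same rate as $T\to\infty$. We do not need the condition $\gamma\ge4K$, which is used in the proof of Lemma 4 of [1] and adds order $\sqrt K$ to the radius.

As in [1], the $\tilde O$ statement absorbs an additive term. Such a term is unavoidable (compare [10]). Take $K=\alpha=1$, known unit weights, and two candidates joined to every target. Let $\boldsymbol\phi_t((u,v))$ be the $u$-th standard basis vector of $\mathbb R^2$, and let $\boldsymbol\theta^*$ be one of these two vectors. For one of the two choices, the learner loses at least $|\mathcal V|/2$ in expectation in the first round.

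### B. Regret Analysis

Assume the hypotheses of Theorem 1. Call round $t$ *good* if $\|\hat{\boldsymbol\theta}_t-\boldsymbol\theta^*\|_{\boldsymbol G_t}\le\beta$, and put $\Delta_{t,i}=\bar\mu_{t,i}-\mu_{t,i}$. We use four lemmas, all proved in Section VII. The first two are deterministic.

**Lemma 1** (Arm-level bounds)**.** *In a good round $t$, every arm $i$ satisfies*

$$
0\le\Delta_{t,i}\le3\rho_{t,i},\qquad
\mu_{t,i}(1-\mu_{t,i})\le\bar V_{t,i}\le\bar\mu_{t,i},\qquad
\bar V_{t,i}\ge\min\{1/4,\ \rho_{t,i}/2\}.
$$

In a good round, $\bar V_{t,i}=0$ therefore forces $\boldsymbol\phi_t(i)=\boldsymbol 0$ and $\Delta_{t,i}=0$. Such arms contribute nothing, and we omit them from the sums below.

**Lemma 2** (Growth of the Gram matrix)**.** *If $t\le T$ and rounds $1,\dots,t$ are good, then $\det\boldsymbol G_{t+1}\le\gamma^de^L$.*

The next two lemmas contain the simplifications.

**Lemma 3** (Concentration)**.** *With probability at least $1-\delta$, all rounds $1,\dots,T$ are good.*

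**Lemma 4** (Reward sensitivity)**.** *In a good round $t$, there are coefficients $a_{t,i}\in[0,1]$, determined by $\mathcal F_t$, such that*

$$
r(S_t;\bar{\boldsymbol\mu}_t)-r(S_t;\boldsymbol\mu_t)\le\sum_ip_{t,i}\,a_{t,i}\,\Delta_{t,i}
\qquad\text{and}\qquad
\sum_ia_{t,i}\,\bar\mu_{t,i}\le2|\mathcal V|.
$$

The second inequality will be used twice, because $\bar\mu_{t,i}$ bounds both the error $\Delta_{t,i}$ and the optimistic variance $\bar V_{t,i}$.

*Proof of Theorem 1.* Let $Y_t=\sum_{i\in\tau_t}a_{t,i}\Delta_{t,i}$ if round $t$ is good, and $Y_t=|\mathcal V|$ otherwise. Since $\Delta_{t,i}\le\bar\mu_{t,i}$, we always have $Y_t\le2|\mathcal V|$.

In a good round, monotonicity and the oracle give

$$
\alpha\, r(S_t^*;\boldsymbol\mu_t)\le\alpha\, r(S_t^*;\bar{\boldsymbol\mu}_t)\le r(S_t;\bar{\boldsymbol\mu}_t).
$$

By Lemma 4, the regret of the round is then at most $\mathbb E[Y_t\mid\mathcal F_t]$. The same bound is trivial in other rounds. Thus $\mathrm{Reg}(T)\le\mathbb E\sum_tY_t$.

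Suppose now that all rounds are good, and set

$$
Z_t=\sum_{i\in\tau_t}\frac{\|\boldsymbol\phi_t(i)\|^2_{\boldsymbol G_t^{-1}}}{\bar V_{t,i}},\qquad
\ell_t=\log\frac{\det\boldsymbol G_{t+1}}{\det\boldsymbol G_t}.
$$

The matrix $\boldsymbol G_t^{-1/2}\boldsymbol G_{t+1}\boldsymbol G_t^{-1/2}-\boldsymbol I$ is positive semidefinite with trace $Z_t$, so $\ell_t\ge\log(1+Z_t)$. By Cauchy–Schwarz and Lemmas 1 and 4,

$$
Y_t^2\le\Big(\sum_{i\in\tau_t}a_{t,i}^2\bar V_{t,i}\Big)\Big(\sum_{i\in\tau_t}\frac{\Delta_{t,i}^2}{\bar V_{t,i}}\Big)\le2|\mathcal V|\cdot9\beta^2Z_t.
$$

If $Z_t\le1$, then $Z_t\le2\ell_t$, so $Y_t\le6\beta\sqrt{|\mathcal V|\ell_t}$. If $Z_t>1$, then $\ell_t>1/2$, so $Y_t\le2|\mathcal V|\le4|\mathcal V|\ell_t$. Lemma 2 gives $\sum_t\ell_t\le L$, and hence

$$
\sum_{t=1}^TY_t\le\sum_{t=1}^T\Big(6\beta\sqrt{|\mathcal V|\ell_t}+4|\mathcal V|\ell_t\Big)\le6\beta\sqrt{|\mathcal V|TL}+4|\mathcal V|L.
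$$

By Lemma 3, the remaining event has probability at most $\delta$, and on it $\sum_tY_t\le2|\mathcal V|T$. This proves (2). ∎

## V. Applications for C-PMC

We check (F1) and (F2) for the two applications in [1].

### A. Mobile Crowdsensing

The arms are the edges, the weights are known, and the feedback is semi-bandit: every edge leaving $S_t$ is observed. Listing these edges in a fixed order gives (F1). Each has $p_{t,j}=1$, which gives (F2). We may take $n=K|\mathcal V|$.

### B. Content Delivery

The targets are also arms, and the feedback is probabilistic: the learner observes every edge leaving $S_t$ and every covered target. List the edges first. Their outcomes determine which targets follow, so (F1) holds. Each of these edges has $p_{t,j}=1$, and $p_{t,v}$ equals the probability that $v$ is covered, so (F2) holds. We may take $n=(K+1)|\mathcal V|$.

In either application, both properties also hold for cascading feedback, where each target's edges are scanned in a fixed order only up to the first success.

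## VI. Conclusion

The regret bound of VAC²UCB follows from one supermartingale and one telescoping identity, with the same log-determinant controlling both the estimation error and the regret. The concentration argument does not use the coverage structure, so it applies to these weights under any reward function and any feedback satisfying (F1).

## VII. Appendix

### A. Proof of Lemma 1

Drop the indices $t,i$. In a good round, Cauchy–Schwarz gives $|\langle\boldsymbol\phi,\hat{\boldsymbol\theta}\rangle-\mu|\le\rho$. Hence $\bar\mu\le\mu+3\rho$, and $[\underline\mu,\bar\mu]$ contains every point of $[0,1]$ within distance $\rho$ of $\mu$. Together with $x(1-x)\le x$, this proves the first two claims.

If $|\mu-1/2|\le\rho$, then $\bar V=1/4$. Otherwise, move from $\mu$ a distance $\rho$ toward $1/2$, reaching a point $x\in[\underline\mu,\bar\mu]$. The smaller of $x$ and $1-x$ is at least $\rho$, and the larger is at least $1/2$. Thus $\bar V\ge\rho/2$. ∎

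### B. Proof of Lemma 2

Suppose round $j$ is good and $\boldsymbol G_j\preceq x^2\boldsymbol I$ with $x>0$. Since $\beta\ge1$, we have $\rho_{j,i}\ge\|\boldsymbol\phi_j(i)\|_2/x$. Lemma 1 then gives $\|\boldsymbol\phi_j(i)\|_2^2/\bar V_{j,i}\le\max\{4,2x\}$, so

$$
\boldsymbol G_{j+1}\preceq\big(x^2+n(4+2x)\big)\boldsymbol I\preceq(x+2n)^2\boldsymbol I.
$$

By induction, $\boldsymbol G_{t+1}\preceq(\sqrt\gamma+2nt)^2\boldsymbol I$. Taking determinants finishes the proof. ∎

### C. Proof of Lemma 3

Add the observations to $(\boldsymbol G,\boldsymbol b)$ one at a time, in the order given by (F1). Each carries the weight $1/\bar V_{t,i}$ fixed at the start of its round. There are at most $nT$ steps, and the sequence passes through every $(\boldsymbol G_t,\boldsymbol b_t)$. For the current state, put

$$
\boldsymbol z=\boldsymbol b-\boldsymbol G\boldsymbol\theta^*,\qquad
Q=\|\boldsymbol z\|^2_{\boldsymbol G^{-1}}=\|\boldsymbol G^{-1}\boldsymbol b-\boldsymbol\theta^*\|^2_{\boldsymbol G},\qquad
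M=\frac{\gamma^d\,e^{Q/12}}{\det\boldsymbol G}.
$$

Initially $Q\le\gamma\le\beta^2$ and $M\le e^{\gamma/12}$. Stop as soon as $Q>\beta^2$, or when the observations run out. It suffices to show that $Q>\beta^2$ occurs with probability at most $\delta$.

*One step.* We claim that the stopped process $M$ is a supermartingale. Consider a step before stopping, which adds arm $i$ in round $t$, and condition on everything before its outcome. Write

$$
\boldsymbol\phi=\boldsymbol\phi_t(i),\quad V=\bar V_{t,i},\quad \eta=X_{t,i}-\mu_{t,i},\quad
s=\|\boldsymbol\phi\|^2_{\boldsymbol G^{-1}},\quad w=s/V,\quad
\varepsilon=\boldsymbol\phi^\top\boldsymbol G^{-1}\boldsymbol z.
$$

Only $\eta$ is random, with $|\eta|\le1$ and $\mathbb E\eta=0$. Since we have not stopped, $Q\le\beta^2$ and round $t$ is good. Also $\boldsymbol G\succeq\boldsymbol G_t$, so $\rho_{t,i}\ge\beta\sqrt s$. Lemma 1 and Cauchy–Schwarz therefore give

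$$
\mathbb E\eta^2\le V,\qquad V\ge\min\{1/4,\ \beta\sqrt s/2\},\qquad|\varepsilon|\le\beta\sqrt s.\tag{3}
$$

The step produces $\boldsymbol z'=\boldsymbol z+\eta\boldsymbol\phi/V$ and $\boldsymbol G'=\boldsymbol G+\boldsymbol\phi\boldsymbol\phi^\top/V$. The rank-one update formulas read

$$
\det\boldsymbol G'=(1+w)\det\boldsymbol G,\qquad
(\boldsymbol G')^{-1}=\boldsymbol G^{-1}-\frac{\boldsymbol G^{-1}\boldsymbol\phi\boldsymbol\phi^\top\boldsymbol G^{-1}}{V+s}.
$$

Consequently,

$$
Q'-Q=\frac{2\varepsilon\eta+w\eta^2}{V}-\frac{(\varepsilon+w\eta)^2}{V+s}
=\frac{w\eta^2+2\varepsilon\eta-\varepsilon^2}{V+s}.
$$

Let $\xi$ be $\varepsilon$ clipped to $[-1,1]$. Since $|\eta|\le1$, this clipping cannot decrease $2\varepsilon\eta-\varepsilon^2=\eta^2-(\eta-\varepsilon)^2$. Hence

$$
Q'-Q\le A+B-h,\qquad\text{where}\quad
A=\frac{w\eta^2}{V+s},\quad B=\frac{2\xi\eta}{V+s},\quad h=\frac{\xi^2}{V+s}.
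$$

By (3) and $\beta\ge1$, we have $0\le A\le\min\{1/V,\ s/V^2\}\le4$. Likewise $|\xi|\le\min\{1,\beta\sqrt s\}\le4V$, so $|B|\le8$. From $\mathbb E\eta=0$ and $\mathbb E\eta^2\le V$,

$$
\mathbb EA\le w,\qquad\mathbb EA^2\le4w,\qquad\mathbb EB=0,\qquad\mathbb EB^2\le4h.
$$

Now use $e^x\le1+x+x^2$ for $|x|\le1$, together with $(A+B)^2\le2A^2+2B^2$:

$$
\mathbb E\,e^{(A+B)/12}\le1+\frac w{12}+\frac{8w+8h}{144}\le1+w+\frac h{12}\le(1+w)\,e^{h/12}.
$$

Thus $\mathbb E\,e^{(Q'-Q)/12}\le1+w=\det\boldsymbol G'/\det\boldsymbol G$. This says $\mathbb EM'\le M$, as claimed.

*Stopping.* The final value of $M$ therefore has expectation at most $e^{\gamma/12}$. Suppose we stop during round $t$ with $Q>\beta^2$. Then rounds $1,\dots,t$ are good and $\boldsymbol G\preceq\boldsymbol G_{t+1}$. Lemma 2 and (1) give

$$
M\ge e^{\beta^2/12-L}\ge e^{\gamma/12}/\delta.
$$

By Markov's inequality, this has probability at most $\delta$. ∎

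### D. Proof of Lemma 4

Drop the index $t$. Fix a target $v$, and label its edges from $S$ as $1,\dots,k$ according to (F2). Put

$$
q=1-\prod_{j=1}^k(1-\mu_j),\qquad\bar q=1-\prod_{j=1}^k(1-\bar\mu_j),\qquad a_j=\prod_{l>j}(1-\bar\mu_l).
$$

Changing one factor at a time gives the identity

$$
\bar q-q=\sum_{j=1}^k\Big(\prod_{l<j}(1-\mu_l)\Big)\,a_j\,(\bar\mu_j-\mu_j).\tag{4}
$$

Set $a_v=1$. All $\Delta_i$ are nonnegative by Lemma 1, so (4) and (F2) bound the contribution of $v$ to the reward difference:

$$
\bar\mu_v\bar q-\mu_vq=q\Delta_v+\bar\mu_v(\bar q-q)\le p_va_v\Delta_v+\sum_{j=1}^kp_ja_j\Delta_j.
$$

If the weight of $v$ is known, the terms with $\Delta_v$ are absent. Identity (4) with every $\mu_j$ replaced by $0$ reads $\sum_ja_j\bar\mu_j=\bar q\le1$. Hence

$$
a_v\bar\mu_v+\sum_{j=1}^ka_j\bar\mu_j\le2.
$$

Distinct targets involve disjoint sets of arms. Set $a_i=0$ for all remaining arms, and sum the last two displays over $v\in\mathcal V$. ∎
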